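# Recovering piecewise smooth functions from Fourier measurements when the jumps collide

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a function with $k$ jumps and $s$ bounded derivatives between them from noisy, possibly nonuniform samples of its Fourier transform in $[-K,K]$. The jumps may be arbitrarily close to each other and to the endpoints. We determine the optimal worst-case $L^p$ error up to constants, as a function of the bandwidth and the noise level, and show that a constrained least-squares fit attains it. The order of convergence deteriorates exponentially with $k$. In $L^2$ it is asymptotic, for large $s$, to $s/2^k$ if the locations of the jumps are known, and to $s/4^k$ if they are not.

## 1 Introduction

Many imaging devices measure the Fourier transform of a piecewise smooth object on a bounded set of frequencies. Direct inversion of such data suffers from the Gibbs phenomenon, and high accuracy requires a reconstruction which accounts for the jumps. Adcock, Gataric and Hansen [2] analyzed one such method, nonuniform generalized sampling (NUGS) in a space of piecewise polynomials. They showed that it is stable and quasi-optimal once the bandwidth $K$ exceeds a constant multiple of $M^2/\eta$, where $M$ is the degree and $\eta$ is the length of the shortest piece.

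In this paper we ask what accuracy remains when there is no lower bound on $\eta$. This is the situation for an object with thin layers. Pieces shorter than $1/K$ are not resolved by the data, so one has to rely on the bounds for the function and its derivatives. We treat both known nodes, as in [2], and unknown nodes.

The key issue is how well several adjacent short pieces can conceal one another. For point sources, the theory of super-resolution gives exponents which are linear in the size of a cluster, and one might expect the same here. We show that this is false. For large $s$, each additional short piece halves the order of convergence. The reason is that a bounded polynomial on a short piece can cancel many moments of a much smaller cluster next to it, and this construction can be iterated. The worst clusters therefore consist of pieces on widely different scales. We obtain the exact rate for every $k$, $s$ and $1\le p<\infty$, together with the exact Hölder exponent of stability for bounded piecewise polynomials with free knots.

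## 2 Generalized sampling with arbitrary nodes

Throughout, $k,s\in\mathbb N$, $1\le p<\infty$ and $0<\delta<1$ are fixed. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on these four numbers unless stated otherwise. Functions on $(0,1)$ are extended by zero, $\hat f(\omega)=\int f(x)e^{-2\pi i\omega x}\,dx$, and $\mathbb P_d$ denotes the polynomials of degree at most $d$.

We consider two kinds of sampling schemes $\Omega=\{\omega_1<\dots<\omega_J\}\subseteq[-K,K]$, with weights $\mu_j$.

**(D)** The $\delta$-dense schemes of [1, 2]. With $\omega_0=\omega_J-2K$ and $\omega_{J+1}=\omega_1+2K$, all gaps $\omega_{j+1}-\omega_j$ are at most $\delta$, and $\mu_j=\frac12(\omega_{j+1}-\omega_{j-1})$.

**(U)** Fourier coefficients. Here $K\in\mathbb N$, $\Omega=\{-K,\dots,K\}$ and $\mu_j=1$.

In both cases $\sum_j\mu_j\le 2K+1$. We write $\|f\|_\Omega^2=\sum_j\mu_j|\hat f(\omega_j)|^2$.

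Let $w\subset(0,1)$ be a set of at most $k$ nodes, and let $b\in\{0,1\}$. We denote by $\mathcal F_w$ the set of functions which belong to $W^{s,\infty}$ on each component of $(0,1)\setminus w$ and satisfy there
$$
|f^{(j)}|\le1\quad(0\le j<s),\qquad |f^{(s)}|\le b .
$$
Thus $b=1$ gives piecewise smooth functions, and $b=0$ gives a bounded part of the piecewise polynomial space of [2] with degree $s-1$. Let $\mathcal F=\bigcup_w\mathcal F_w$.

The data are numbers $z_j$ with $\sum_j\mu_j|z_j-\hat f(\omega_j)|^2\le\epsilon^2$. For a class $\mathcal G$, the optimal error is
$$
\mathcal E(\mathcal G)=\inf_{\mathcal R}\ \sup_{f\in\mathcal G}\ \sup_z\ \|f-\mathcal R(z)\|_{L^p(0,1)},
$$
where $\mathcal R$ ranges over all maps, linear or not. We study two problems, and attach an integer $r$ to each:
$$
\text{known nodes: }\ \mathcal E=\sup_w\mathcal E(\mathcal F_w),\ \ r=k;\qquad\qquad
\text{unknown nodes: }\ \mathcal E=\mathcal E(\mathcal F),\ \ r=2k .
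$$
The reconstruction is the weighted least-squares fit of NUGS, restricted to the class $\mathcal G=\mathcal F_w$ or $\mathcal G=\mathcal F$:
$$
\tilde f\in\operatorname*{argmin}_{g\in\mathcal G}\ \sum_j\mu_j|z_j-\hat g(\omega_j)|^2. \tag{1}
$$
A minimizer exists because both classes are compact in $L^1$. It does not depend on $\epsilon$ or $p$, and it satisfies $\|f-\tilde f\|_\Omega\le2\epsilon$. Conversely, as usual in optimal recovery [11],
$$
f,g\in\mathcal G,\quad\|f-g\|_\Omega\le\epsilon\quad\Longrightarrow\quad\mathcal E(\mathcal G)\ge\tfrac12\|f-g\|_p. \tag{2}
$$

**Remark.** The relation between degree and bandwidth in NUGS was studied further in [3]. For unknown jumps, the algebraic method of Eckhoff [9] was developed by Batenkov and Yomdin [6] and by Batenkov [4], who attained the full order of accuracy away from the jumps. These results assume that the jumps are separated and that their sizes are bounded below. The general theory of nonlinear least-squares recovery in [7] assumes inverse Lipschitz stability, which fails for our classes. Colliding nodes have been studied mainly for sums of point masses, beginning with Donoho [8]. Batenkov, Goldman and Yomdin [5] found the minimax errors for an approximately uniform cluster of $m$ masses, and the exponents there are $2m-2$ and $2m-1$. To our knowledge, neither the optimal rate for colliding jumps nor its exponential dependence on $k$ has been found before.

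## 3 A sharp estimate for the optimal error

Let $\mathcal N_r$ be the set of integer sequences $n=(n_1,\dots,n_m)$ with $1\le m\le r$ and $1\le n_1\le\dots\le n_m\le s$. Write $N_\ell=n_1+\dots+n_\ell$ and $|n|=N_m$, and define
$$
\theta(n)=\frac{n_1-1+1/p}{2n_1-1}\ \prod_{\ell=2}^m\frac{N_\ell-1}{N_\ell+n_\ell-1}.
$$
For $0\le\epsilon\le K^{-1/2}$ we set
$$
\lambda=\max\{bK^{-s},\ \epsilon K^{1/2}\}\le1,\qquad
\Delta_r=bK^{-s}+\epsilon+\max_{n\in\mathcal N_r}\big(\lambda K^{-|n|}\big)^{\theta(n)} .
$$

**Theorem 1.** *There is a constant $K_0$ such that the following holds for $K\ge K_0$ and $0\le\epsilon\le K^{-1/2}$, with $r=k$ for known nodes and $r=2k$ for unknown nodes.*

*(i) For every scheme of type (D), $\mathcal E\lesssim\Delta_r$. If $\epsilon\ge bK^{-s-1/2}$, then $\mathcal E\asymp\Delta_r$.*

*(ii) For the scheme (U) and $b=1$, $\mathcal E\asymp\Delta_r$. This includes exact data.*

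*In both cases the upper bound is attained by the reconstruction (1).*

For $b=1$, some condition on the noise is needed for the lower bound in (i). A $\delta$-dense scheme may contain arbitrarily many points, and $\hat f$ is entire. We return to smaller noise levels at the end of Section 5.

If $b=1$ and $\epsilon\le K^{-s-1/2}$, then $\Delta_r\asymp K^{-\rho}$. If $b=0$, then $\Delta_r$ is of order $\epsilon^{\theta_*}$ for fixed $K$. Here
$$
\rho=\min\Big\{s,\ \min_{n\in\mathcal N_r}(s+|n|)\,\theta(n)\Big\},\qquad\theta_*=\min_{n\in\mathcal N_r}\theta(n). \tag{3}
$$

**Corollary 2.** *Both $\rho/s$ and $\theta_*$ are at least $2^{-r}\min\{1,2/p\}$, and both converge to this number as $s\to\infty$.*

*Proof.* The first factor of $\theta(n)$ lies between $1/2$ and $1/p$. Each other factor is at least $1/2$, because $N_\ell-1\ge n_\ell$ for $\ell\ge2$. This gives the lower bounds. For $t\in\mathbb N$ and $\ell=1,\dots,r$, take $n_\ell=t^\ell$ if $p\le2$, and $n_\ell=t^{\ell-1}$ if $p>2$. This sequence belongs to $\mathcal N_r$ for $s\ge t^r$, so both upper limits are at most $\theta(n)$. Finally, $\theta(n)\to2^{-r}\min\{1,2/p\}$ as $t\to\infty$. ∎

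We now begin the proof of the upper bounds. In the rest of this section we convert the samples into local information on the error.

Let $f,g\in\mathcal G$ satisfy $\|f-g\|_\Omega\le2\epsilon$. In case (D), let $u=(f-g)/2$, and call $0$, $1$ and the nodes of $f$ and $g$ its *breakpoints*. In case (U), let $u=c_0\chi_0h$. Here $h$ is the periodic extension of $f-g$, the fixed function $\chi_0\in C_c^\infty(-1,2)$ equals one on $[0,1]$, and $c_0>0$ is a small constant. The breakpoints are then the integer translates of the previous ones which lie in $[-1,2]$.

In either case, at most $6k+4$ breakpoints divide $\mathbb R$ into *pieces*, on which
$$
|u^{(j)}|\le1\quad(0\le j<s),\qquad|u^{(s)}|\le b. \tag{4}
$$
A piece is *short* if its length is less than $1/K$, and *long* otherwise. A *cluster* is a maximal union of consecutive short pieces. The interval $(0,1)$ contains at most $r+1$ pieces. Hence, for $K>r+1$, a cluster contains at most $r$ pieces.

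Fix an even Schwartz function $\phi$ with $0\le\hat\phi\le1$, $\hat\phi=1$ on $[-\frac14,\frac14]$ and $\operatorname{supp}\hat\phi\subseteq[-\frac12,\frac12]$. Define
$$
u_K=u*K\phi(K\cdot),\qquad X=\|\hat u\|_{L^2(-K/2,K/2)},\qquad
D(x)=bK^{-s}+\int_{\mathbb R}\frac{|u_K(x+y/K)|}{(1+|y|)^2}\,dy .
$$
Note that $\|u_K\|_2\le X$ and $\|u_K\|_\infty\le K^{1/2}X$.

**Lemma 3.** *Let $L=(6k+4)s+2$. For every $x\in\mathbb R$ and every smooth $\psi$ supported in $[-r-1,r+1]$,*
$$
\Big|\int u(x+y/K)\,\psi(y)\,dy\Big|\lesssim\|\psi\|_{C^L}\,D(x).
$$

*Proof.* Let $\|\psi\|_{C^L}=1$ and $U(y)=u(x+y/K)$. Call a Schwartz function *low-pass* if its Fourier transform is supported in $[-\frac14,\frac14]$. If $\Theta$ is low-pass and $|\Theta(y)|\lesssim(1+|y|)^{-2}$, then
$$
\Big|\int U\Theta\Big|=\Big|\int(U*\phi)\,\Theta\Big|\lesssim D(x). \tag{5}
$$
Fix low-pass functions $\varphi$ and $\varphi_0$ with $\hat\varphi=1$ near the origin and $\varphi_0(0)=1$. Define a Schwartz function $\Psi$ by $\hat\Psi=\hat\psi\,(1-\hat\varphi)/(2\pi i\omega)^s$. Then $\psi=\psi*\varphi+\Psi^{(s)}$, and $|\Psi^{(j)}(y)|\lesssim(1+|y|)^{-2}$ for $j\le L-2$.

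We interpolate $\Psi$ by a low-pass function. List the breakpoints of $U$, each repeated $s$ times, as $y_1,\dots,y_Q$, so that $Q\le L-2$. Set $\Psi_0=\Psi$ and
$$
\Psi_i(y)=\frac{\Psi_{i-1}(y)-\Psi_{i-1}(y_i)\,\varphi_0(y-y_i)}{y-y_i},\qquad
W_i(y)=(1+|y|)^2\prod_{l\le i}(1+|y-y_l|).
$$
Observe that
$$
W_i(y)\le W_i(y')\,(1+|y-y'|)^{i+2}. \tag{6}
$$
We claim that $|\Psi_i^{(j)}|\lesssim1/W_i$ for $j\le Q-i$. This holds for $i=0$. If it holds for $i-1$, then (6) and the decay of $\varphi_0$ show that the numerator of $\Psi_i$ and its derivatives up to order $Q-i+1$ are $O(1/W_{i-1})$. For $|y-y_i|\ge1$ the claim follows from Leibniz' rule. For $|y-y_i|<1$ it follows by writing $\Psi_i(y)$ as the mean of the derivative of the numerator between $y_i$ and $y$.

With $\pi_i(y)=\prod_{l\le i}(y-y_l)$, the recursion gives
$$
\Psi=\Phi+\pi_Q\Psi_Q,\qquad\Phi(y)=\sum_{i=1}^Q\Psi_{i-1}(y_i)\,\pi_{i-1}(y)\,\varphi_0(y-y_i).
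$$
The function $\Phi$ is low-pass. By the claim and (6), $|\Phi^{(j)}(y)|\lesssim(1+|y|)^{-2}$ for $j\le s$. Moreover, $\Psi-\Phi$ vanishes to order $s$ at every breakpoint. Integrating by parts $s$ times on each piece therefore produces no boundary terms, and
$$
\Big|\int U\,(\Psi-\Phi)^{(s)}\Big|\le bK^{-s}\|\Psi-\Phi\|_1\lesssim bK^{-s}.
$$
Since $\psi-(\Psi-\Phi)^{(s)}=\psi*\varphi+\Phi^{(s)}$, the result follows from (5). ∎

The next lemma is the only place where the upper bound uses the sampling scheme. For (D) we follow the argument of Gröchenig [10], which also underlies [1].

**Lemma 4.** *For large $K$ we have $X\lesssim\epsilon+bK^{-s-1}$. In particular, $\|D\|_\infty\lesssim\lambda$.*

*Proof.* In case (U), $\hat u(\omega)=c_0\sum_{j\in\mathbb Z}\widehat{(f-g)}(j)\,\hat\chi_0(\omega-j)$. The sum over $|j|\le K$ has $L^2$ norm $O(\epsilon)$ by Parseval's identity. On $[-K/2,K/2]$, the remaining sum is smaller than any power of $1/K$. Since $b=1$, this suffices.

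In case (D), fix $a>0$ with $\delta(1+2a)<1$, and $\chi\in C_c^\infty(-a,a)$ with $\chi(0)=1$. Let $G=1_{[-3K/4,3K/4]}*\hat\chi$. Then $|G|\lesssim1$. For large $K$ we have $|G|\ge\frac12$ on $[-K/2,K/2]$, and $|G(\omega)|\le C_t|\omega|^{-t}$ for every $t$ when $|\omega|\ge K-1$.

The function $F(\omega)=e^{i\pi\omega}\hat u(\omega)G(\omega)$ is the Fourier transform of a function supported in $[-\frac12-a,\frac12+a]$. Hence $\|F'\|_2\le\pi(1+2a)\|F\|_2$. Wirtinger's inequality states that $\|v\|_{L^2(I)}\le\frac2\pi|I|\,\|v'\|_{L^2(I)}$ if $v$ vanishes at an endpoint of $I$. Applying it to $F-F(\omega_j)$ on the half-gaps adjacent to each $\omega_j$ gives
$$
\|F\|_{L^2(\omega_1,\omega_J)}\le\Big(\sum_j\mu_j|F(\omega_j)|^2\Big)^{1/2}+\delta(1+2a)\|F\|_2 .
$$
Since $[\omega_1,\omega_J]\supseteq[-K+1,K-1]$, we deduce that
$$
X\lesssim\|F\|_2\lesssim\epsilon+\|F\|_{L^2(|\omega|\ge K-1)}.
$$
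To bound the last term, split the integral defining $\hat u(\omega)$ into $O(K)$ terms by a smooth partition of unity at scale $1/K$. Lemma 3 then yields
$$
|\hat u(\omega)|\lesssim(1+|\omega|/K)^L\,(bK^{-s}+K^{1/2}X).
$$
By the decay of $G$, we get $X\lesssim\epsilon+K^{-1}(bK^{-s}+K^{1/2}X)$. For large $K$ the term containing $X$ can be absorbed on the left. ∎

**Lemma 5.** *On every long piece, $|u(x)|\lesssim D(x)$. If $Z$ is a cluster and $P$ is a monic polynomial of degree $d<rs$ with all its zeros in $\overline Z$, then*
$$
\Big|\int_ZuP\Big|\lesssim\lambda K^{-d-1}. \tag{7}
$$

*Proof.* Let $x$ lie in a long piece. There is a unit interval $I\ni0$ on which $u(x+y/K)=\tau(y)+O(bK^{-s})$ with $\tau\in\mathbb P_{s-1}$. Apply Lemma 3 to $\psi=\beta\overline\tau$, where $\beta\ge0$ is a translate of a fixed bump function and is supported in $I$. By equivalence of norms on $\mathbb P_{s-1}$, this gives $\|\tau\|_{\infty,I}^2\lesssim\|\tau\|_{\infty,I}\,D(x)$. The first assertion follows.

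Now take $x\in Z$ and $\psi(y)=\beta(y)K^dP(x+y/K)$. Here $\beta$ is a cutoff with bounded derivatives which equals one on $K(Z-x)$ and vanishes at distance one from this set. Since $|Z|<r/K$, we have $\|\psi\|_{C^L}\lesssim1$. By Lemmas 3 and 4, $|\int u(x+y/K)\psi(y)\,dy|\lesssim\lambda$. The part of this integral outside $K(Z-x)$ comes from the two neighbouring long pieces, so it is $O(\lambda)$ by the first assertion. This proves (7). ∎

## 4 Clusters of short pieces

It remains to bound $u$ on a cluster, using only (4) and (7). Our test polynomials are multiple orthogonal polynomials of Angelesco type. Their existence and the count of their zeros are classical [12]. We include the argument, since we need estimates which are uniform in the positions and lengths of the intervals.

**Lemma 6.** *Let $I_1,\dots,I_m$ be disjoint bounded open intervals, $m\le r$, and let $H_\ell=\operatorname{diam}(I_1\cup I_\ell)$. Let $n_1,\dots,n_m\in\{1,\dots,s\}$, in any order, and let $\tau\in\mathbb P_{n_1-1}$ be real. There is a real monic polynomial $P$ of degree $|n|-1$, with $n_1-1$ zeros in $\overline{I_1}$ and $n_\ell$ zeros in $I_\ell$ for $\ell\ge2$, such that*
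$$
\int_{I_\ell}Pq=0\quad(q\in\mathbb P_{n_\ell-1},\ \ell\ge2),\qquad
\Big|\int_{I_1}\tau P\Big|\asymp\|\tau\|_{\infty,I_1}\prod_{\ell=1}^mH_\ell^{n_\ell}.
$$

*Proof.* Let $T$ be monic of degree $n_1-1$, with a simple zero at each sign change of $\tau$ in $I_1$ and its remaining zeros at an endpoint of $I_1$. Then $\tau T$ does not change sign in $I_1$, and $T$ has no zeros in the other intervals.

We look for $P=TQ$ with $\deg Q\le|n|-n_1$. There are $|n|-n_1$ homogeneous orthogonality conditions, so a real solution $Q\ne0$ exists. If $Q$ had fewer than $n_\ell$ sign changes in $I_\ell$, we could choose $q\in\mathbb P_{n_\ell-1}$ with the same sign changes and obtain $\int_{I_\ell}Pq\neq0$. Hence $Q$ has exactly $n_\ell$ simple zeros in each $I_\ell$, $\ell\ge2$, and no others. We normalize it to be monic.

Let $\xi$ be a zero in $I_\ell=(\alpha,\alpha')$, and let $q$ be the product of the linear factors belonging to the other $n_\ell-1$ zeros in $I_\ell$. The polynomial $V=Pq/(x-\xi)$ does not change sign in $I_\ell$, and $\int_{I_\ell}(x-\xi)V=0$. Since $V$ has bounded degree, rescaling and compactness give
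$$
\xi-\alpha=\frac{\int_{I_\ell}(x-\alpha)|V|}{\int_{I_\ell}|V|}\gtrsim|I_\ell|,
$$
and likewise $\alpha'-\xi\gtrsim|I_\ell|$. Consequently $|x-\xi|\gtrsim H_\ell$ for $x$ in the middle third $I'$ of $I_1$, while $|x-\xi|\le H_\ell$ on all of $I_1$.

By rescaling and compactness again, the integrals of $|\tau T|$ over $I'$ and over $I_1$ are both comparable to $\|\tau\|_{\infty,I_1}|I_1|^{n_1}$. As $\tau P$ does not change sign in $I_1$, the result follows. ∎

The next lemma is the main step. The numbers $n_\ell$ are chosen from the inside of the cluster outwards, each just large enough to make the contribution of its piece negligible.

**Lemma 7.** *For every short piece $I$,*
$$
|I|^{1/p}\,\|u\|_{\infty,I}\lesssim\max_{n\in\mathcal N_r}\big(\lambda K^{-|n|}\big)^{\theta(n)}.
$$

*Proof.* The real and imaginary parts of $u$ satisfy (4), and they satisfy (7) for real $P$. We may therefore assume that $u$ is real. Let $Z$ be the cluster containing $I$. Number its pieces $I_1=I,I_2,\dots,I_m$ so that the numbers $H_\ell=\operatorname{diam}(I_1\cup I_\ell)$ satisfy
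$$
H_1\le\dots\le H_m<r/K\le1 .
$$
We may assume that $a=\|u\|_{\infty,I_1}>0$. Let $c\in(0,1)$ be a constant to be fixed below, and set $A_0=a$ and $N_0=0$. For $\ell=1,\dots,m$, let $n_\ell$ be the least $\nu\in\{0,\dots,s-1\}$ such that
$$
H_\ell^{N_{\ell-1}+\nu}\le cA_{\ell-1}, \tag{8}
$$
and let $n_\ell=s$ if there is no such $\nu$. Put $N_\ell=N_{\ell-1}+n_\ell$ and $A_\ell=A_{\ell-1}H_\ell^{n_\ell}$.

We first check that $n\in\mathcal N_r$. Since $ca<1$, we have $n_1\ge1$. Whenever $n_\ell\ge1$, inequality (8) fails for $\nu=n_\ell-1$, that is,
$$
cA_{\ell-1}<H_\ell^{N_\ell-1}. \tag{9}
$$
If $\ell<m$, it follows that $cA_\ell<H_{\ell+1}^{N_\ell+n_\ell-1}$. At the next step, (8) therefore fails for all $\nu<n_\ell$, and so $n_{\ell+1}\ge n_\ell$. By induction, $n\in\mathcal N_r$ and (9) holds for every $\ell$.

Let $\tau_\ell\in\mathbb P_{n_\ell-1}$ be a Taylor polynomial of $u$ on $I_\ell$, and let $e_\ell=\|u-\tau_\ell\|_{\infty,I_\ell}$. By (4), $e_\ell\le H_\ell^{n_\ell}$, and $e_\ell\le bK^{-s}$ if $n_\ell=s$. Take $P$ from Lemma 6 with $\tau=\tau_1$. A point of $I_\ell$ and a point of $\overline{I_i}$ are at most $2\max\{H_i,H_\ell\}$ apart. Hence
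$$
\int_{I_\ell}|P|\lesssim\Pi_\ell:=H_\ell^{N_\ell}\prod_{i>\ell}H_i^{n_i}=H_\ell^{N_\ell}\,\frac{A_m}{A_\ell}.
$$
By orthogonality,
$$
\int_{I_1}\tau_1P=\int_ZuP-\sum_{\ell=1}^m\int_{I_\ell}(u-\tau_\ell)P .
$$
By Lemma 6, the modulus of the left-hand side is at least a positive constant times $(a-e_1)\Pi_1=A_m-e_1\Pi_1$. Using (7), we obtain
$$
A_m\le C\Big(\lambda K^{-|n|}+\sum_{\ell=1}^me_\ell\Pi_\ell\Big), \tag{10}
$$
where $C\ge1$ does not depend on $c$.

If $n_\ell=s$, then $e_\ell\Pi_\ell\lesssim bK^{-s}K^{-|n|}\le\lambda K^{-|n|}$. If $n_\ell<s$, then (8) holds with $\nu=n_\ell$, and so
$$
e_\ell\Pi_\ell\le H_\ell^{N_\ell}\,\frac{A_m}{A_{\ell-1}}\le cA_m .
$$
We now fix $c=1/(2Cr)$. Then (10) gives $A_m\lesssim\lambda K^{-|n|}$.

Finally, we return from $A_m$ to $a$. For $\ell\ge2$, (9) gives $H_\ell\gtrsim A_{\ell-1}^{1/(N_\ell-1)}$. Since $A_\ell=A_{\ell-1}H_\ell^{n_\ell}$, it follows that
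$$
A_{\ell-1}\lesssim A_\ell^{(N_\ell-1)/(N_\ell+n_\ell-1)}.
$$
Let $\kappa=(n_1-1+1/p)/(2n_1-1)\in(0,1]$. By (9) with $\ell=1$,
$$
aH_1^{1/p}=A_1^{\kappa}\,\big(aH_1^{1-n_1}\big)^{1-\kappa}\lesssim A_1^\kappa\lesssim A_m^{\theta(n)}\lesssim\big(\lambda K^{-|n|}\big)^{\theta(n)}.\qquad∎
$$

*Proof of the upper bounds in Theorem 1.* The number of short pieces is bounded, so by Lemma 7 they contribute $O(\Delta_r)$ to $\|u\|_{L^p(0,1)}$. By Lemma 5 and Minkowski's inequality, the long pieces contribute at most a constant times
$$
\|D\|_{L^p(0,1)}\lesssim bK^{-s}+\|u_K\|_{L^{\max\{2,p\}}(\mathbb R)}.
$$
For $p\le2$ this is $O(bK^{-s}+\epsilon)$ by Lemma 4. For $p>2$ we have
$$
\|u_K\|_p\le K^{1/2-1/p}X\lesssim\lambda K^{-1/p}\le(\lambda/K)^{1/p},
$$
which is the term $n=(1)$ of $\Delta_r$. Hence $\|f-g\|_p\lesssim\Delta_r$. Now take $g=\tilde f$. ∎

## 5 Sharpness

To prove the lower bounds, we construct a cluster for which all the inequalities (9) hold as equalities up to constants.

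**Lemma 8.** *Let $n=(n_1,\dots,n_m)\in\mathcal N_r$ and $0<A\le1$. There are points $0=x_0<\dots<x_m\le\frac12$ and a real function $v$, vanishing outside $[0,x_m]$, with the following properties.*

*(a) On $I_\ell=(x_{\ell-1},x_\ell)$, $v$ is a polynomial of degree less than $n_\ell$, all of whose derivatives are $O(1)$.*

*(b) $\|v\|_p\gtrsim A^{\theta(n)}$.*

*(c) $v=B^{(|n|-1)}$, where $B$ is supported in $[0,x_m]$ and $\|B\|_1\le A$.*

*Proof.* Set $A_m=A$ and, for $\ell=m,\dots,1$,
$$
h_\ell=A_\ell^{1/(N_\ell+n_\ell-1)},\qquad A_{\ell-1}=h_\ell^{N_\ell-1}.
$$
Then $A_\ell=A_{\ell-1}h_\ell^{n_\ell}$. For $\ell\geq2$ we have $h_{\ell-1}^{N_{\ell-1}+n_{\ell-1}-1}=h_\ell^{N_{\ell-1}+n_\ell-1}$. Since $n$ is nondecreasing, this gives $h_1\le\dots\le h_m\le1$. Let $|I_\ell|=h_\ell/(2r)$, so that $\operatorname{diam}(I_i\cup I_\ell)\asymp\max\{h_i,h_\ell\}$.

The piecewise polynomials of degree less than $n_\ell$ on $I_\ell$ form a space of dimension $|n|$. It therefore contains a real $v\ne0$ with $\int vx^j\,dx=0$ for $0\le j\le|n|-2$. Let $M=\int vx^{|n|-1}\,dx$. Fix $\ell$, and apply Lemma 6 with $I_\ell$ as the first interval and $\tau=v|_{I_\ell}$. As $P$ is monic of degree $|n|-1$ and is orthogonal to $v$ on the other intervals,
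$$
|M|=\Big|\int_{I_\ell}vP\Big|\asymp\|v\|_{\infty,I_\ell}\,h_\ell^{N_\ell}\prod_{i>\ell}h_i^{n_i}=\|v\|_{\infty,I_\ell}\,h_\ell^{1-n_\ell}A .
$$
In particular $M\ne0$, and we normalize $v$ so that $M=A$. Then $\|v\|_{\infty,I_\ell}\asymp h_\ell^{n_\ell-1}$ for every $\ell$. Markov's inequality gives (a), and (b) follows from
$$
\|v\|_{L^p(I_1)}\asymp h_1^{n_1-1+1/p}=A^{\theta(n)}.
$$

Let $B$ be the $(|n|-1)$-fold integral of $v$ from $0$. The vanishing moments imply that $B$ is supported in $[0,x_m]$. Differentiating a nonzero, compactly supported Lipschitz function increases its number of sign changes by at least one. Since $v$ has at most $|n|-1$ sign changes, $B$ has none. Hence $\|B\|_1=|\int B|=A/(|n|-1)!$. ∎

The following observation allows us to use $v$ in (2).

(∗) *Let $\sigma$ be smooth on $[0,1]$, with $|\sigma^{(j)}|\lesssim1$ for $j<s$ and $|\sigma^{(s)}|\lesssim b$. If $c>0$ is a sufficiently small constant, then $c(v-\sigma)$ is the difference of two functions in the same class $\mathcal G$.*

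For known nodes we have $m\le k$, and we take $w=\{x_1,\dots,x_m\}$, $f=c(v-\sigma)$ and $g=0$. For unknown nodes we have $m\le2k$. Write $v=\sum_{i=0}^mq_i1_{(x_i,1)}$ on $(0,1)$. By (a), the polynomials $q_i\in\mathbb P_{s-1}$ have bounded coefficients. We assign $-\sigma$ and the terms with $i\le k$ to $f/c$, and the remaining terms to $-g/c$.

*Proof of the lower bounds in Theorem 1.* We treat the terms of $\Delta_r$ separately.

The constant function $1$ has $\|1\|_\Omega\lesssim1$, since its Fourier transform is $O((1+|\omega|)^{-1})$ and the weights in any unit interval sum to at most $2$. Taking $f=c\epsilon$ and $g=0$ in (2) gives $\mathcal E\gtrsim\epsilon$.

Let $b=1$. In case (U), the function $cK^{-s}\cos(2\pi(K+1)x)$ has zero data. In case (D), we take $cK^{-s}\chi(x)\cos(4\pi Kx)$ with a fixed nonzero $\chi\in C_c^\infty(0,1)$. Its data are smaller than any power of $1/K$, and hence smaller than $\epsilon$ for large $K$. In both cases
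$$
\mathcal E\gtrsim K^{-s}. \tag{11}
$$

It remains to consider the last term, where we may assume that $\lambda>0$. Let $n\in\mathcal N_r$, and take $v$ from Lemma 8 with $A=\lambda K^{-|n|}$. By (c),
$$
|\hat v(\omega)|\le(2\pi K)^{|n|-1}A\lesssim\lambda/K\qquad(|\omega|\le K). \tag{12}
$$
If $\lambda=\epsilon K^{1/2}$, then $\|v\|_\Omega\lesssim\epsilon$. Thus (2) and (∗), with $\sigma=0$, give $\mathcal E\gtrsim A^{\theta(n)}$. This completes the proof of (i).

In (ii) it remains to treat $\lambda=K^{-s}$. Let $\sigma=\sum_{|j|\le K}\hat v(j)e^{2\pi ijx}$. By (12), $\|\sigma^{(l)}\|_\infty\lesssim K^{l-s}$ for $l\le s$. The function $v-\sigma$ has zero data, so $\mathcal E\gtrsim\|v-\sigma\|_p$. Together with (11), this gives
$$
A^{\theta(n)}\lesssim\|v-\sigma\|_p+\|\sigma\|_p\lesssim\mathcal E.\qquad∎
$$

**Remark (smaller noise).** For schemes of type (D) and $b=1$, the exponent $\rho$ remains optimal at every algebraic noise level. More precisely, for any $t,\gamma>0$ and large $K$, the condition $\epsilon\ge K^{-t}$ implies $\mathcal E\gtrsim K^{-(1+\gamma)\rho}$, with constants which now also depend on $t$ and $\gamma$.

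To see this, let $K'=K^{1+\gamma}$ and take $v$ with $A=(K')^{-s-|n|}$. Choose an integer $d$ with $\gamma d>t+\frac12$, and $\chi\in C_c^\infty(0,\frac12)$ with $\hat\chi(\omega)=1+O(|\omega|^d)$. The function $\sigma=v*K'\chi(K'\cdot)$ is supported in $[0,1]$, and (c) gives $\|\sigma^{(l)}\|_\infty\lesssim(K')^{l-s}$ for $l\le s$. Also $\|v-\sigma\|_\Omega\lesssim K^{1/2-\gamma d}\le\epsilon$. Since (11) remains valid, we conclude as above.

## 6 Examples

We end by evaluating the exponents (3) in several cases.

**Piecewise smooth functions.** Let $b=1$ and $p=2$, and consider either exact Fourier coefficients or $\delta$-dense samples with $\epsilon=K^{-s-1/2}$. The optimal error is then of exact order $K^{-\rho}$. The first factor of $\theta(n)$ is always $1/2$, and the second is at least $1/2$, with equality when $n_1=1$. This gives:

| Nodes | $r$ | $\rho$ |
|---|---|---|
| one, known | $1$ | $(s+1)/2$ |
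| two known, or one unknown | $2$ | $(s+2)/4$ |
| three, known | $3$ | $\displaystyle\min_{1\le q\le s}\frac{(q+1)(s+q+2)}{4(2q+1)}$ |
| $k$, known | $k$ | $(1+o(1))\,s/2^k$ as $s\to\infty$ |
| $k$, unknown | $2k$ | $(1+o(1))\,s/4^k$ as $s\to\infty$ |

For small $k$ the proximity of a jump to an endpoint already matters, since the endpoints are breakpoints too. In the third row the minimizing sequence has the form $(1,1,q)$. For $s\ge7$ it has $q>1$, so the cluster of Lemma 8 has two different scales. Note also that $\rho\ge2^{-r}s$ always holds. Thus piecewise $C^\infty$ functions can still be recovered faster than any power of $1/K$, without separation and without a lower bound on the jumps.

**Piecewise algebraic polynomials.** Let $b=0$ and fix a $\delta$-dense scheme with $K\ge K_0$. Theorem 1 shows that bounded piecewise polynomials of degree $s-1$ are recovered with Hölder exponent exactly $\theta_*$. For step functions, $\theta_*=1/(pr)$.

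More generally, the clusters of Lemma 8 with $r$ pieces of equal length correspond to constant sequences, for which the product telescopes:
$$
\theta(q,\dots,q)=\frac{q-1+1/p}{(r+1)q-1}\ \ge\ \min\Big\{\frac1{pr},\frac1{r+1}\Big\}.
$$
Such examples exhibit only the linear dependence on the cluster size which is familiar from point sources [5, 8]. By Corollary 2, however, the true $L^2$ exponent for $k$ free knots decreases to $4^{-k}$ as the degree grows.

**Resolved pieces.** The loss of accuracy is confined to the short pieces. By Lemmas 4 and 5, the reconstruction (1) satisfies $|f-\tilde f|\lesssim\lambda$ outside at most $r$ intervals of length less than $1/K$. If the nodes are known and $K\eta\ge1$, there are no short pieces, and the proof gives the $L^2$ error $O(bK^{-s}+\epsilon)$. This agrees with the linear scaling between $K$ and $1/\eta$ found in [2] for fixed degree.

We have not tracked the dependence of the constants on $s$. Our results therefore do not determine the optimal rate in $K$ for piecewise analytic functions with colliding jumps. We also make no claim about the cost of solving (1), which is a convex problem for known nodes and a nonconvex one for unknown nodes.
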